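# Characterizing symmetric cones via convolution and barrier smoothing of the projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Euclidean projection onto a convex set can be smoothed by convolution or by a barrier. In this paper we ask when the two constructions agree for all values of the smoothing parameter. The set is closed and convex, has interior points and contains no line. The kernel is any probability measure with a finite first moment. The barrier is either the logarithmic barrier of differentiable convex constraints with a Slater point, or satisfies self-concordance inequalities of all orders with factorial constants, as hyperbolic barriers and universal barriers of cones do. We prove that a suitable kernel exists if and only if the set is a translate of a cone that is symmetric for the given inner product and the barrier is a weighted log-determinant. We also find all such kernels. They are singular unless the cone is an orthant. Smoothness and ordinary self-concordance do not suffice: every proper cone in the plane has a $C^\infty$ self-concordant barrier whose smoothing is a convolution with a smooth density.

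*Keywords:* Variational inequalities; Smoothing; Barriers; Symmetric cones

## 1. Introduction

Many methods for variational inequalities depend on a smooth approximation of the Euclidean projection $\Pi_X$, because the problem defined by a map $F$ and a set $X$ is equivalent to $x=\Pi_X[x-F(x)]$. Throughout, $X\ne\mathbb R^n$ is a closed convex set with nonempty interior.

Sun and Qi [19] discuss two approximations. The first is the convolution
$$G(\varepsilon,x):=\mathbb E\,\Pi_X(x+\varepsilon Z),\qquad \varepsilon>0, \tag{1.1}$$
where $Z$ is a random vector. In [19], $-Z$ has a density $\Phi$, the kernel function. We also allow singular distributions, and we always assume that $\kappa:=\mathbb E\|Z\|<\infty$.

The second approximation, due to Qi and Sun [17], avoids the multivariate integral. For $X=\{y\mid g_i(y)\le0,\ i=1,\dots,m\}$, it smooths the optimality conditions of the projection by the Chen–Harker–Kanzow–Smale function [1]
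$$a(\varepsilon,t):=\tfrac12\big(t+\sqrt{t^2+4\varepsilon^2}\big).$$
Eliminating the multipliers from [19, (3.26)] gives
$$Y(\varepsilon,x):=\arg\min_y\{\tfrac12\|y-x\|^2+\varepsilon^2b(y)\} \tag{1.2}$$
with
$$b(y)=-\sum_{i=1}^m\log(-g_i(y)). \tag{1.3}$$
Smoothing by more general barriers was developed by Chua and Li [5] and Chua and Hien [4].

On the half-line the two constructions coincide. Chen and Mangasarian [2] observed that
$$a(\varepsilon,t)=\mathbb E(t+\varepsilon\xi)_+,\qquad\text{where $\xi$ has density }2(t^2+4)^{-3/2}. \tag{1.4}$$
One may therefore hope that $Y$ evaluates the integral (1.1) for a well-chosen kernel. For which $X$, $b$ and $Z$ is $G=Y$?

We answer this question for the barriers in Assumption 2.2. If $X$ contains no line, equality holds exactly when $X$ is a translated symmetric cone, $b$ is a weighted log-determinant, and $Z$ lies in the centre of the associated Jordan algebra with coordinates distributed as $\xi$. Nothing is assumed about the faces or the symmetries of $X$.

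The sufficiency of these conditions follows at once from (1.4) and the spectral smoothing functions of [3,7]. Our contribution is their necessity. The closest comparison of the two constructions that we know is by Pang, Suh, Yang and Tedrake [16], who proved that barrier and randomized smoothing agree for simple contact models. A related question, with a linear optimization oracle in place of $\Pi_X$, arises in learning theory. Hofbauer and Sandholm [11] showed that the logarithmic barrier of a simplex with at least four vertices does not come from a random perturbation, while Lévy et al. [13] found perturbations that reproduce barriers of the cube and the ball. The barriers that we obtain are, up to a factor, the self-scaled barriers classified in [10].

Section 2 collects preliminaries. In Section 3 we show that the equality $G=Y$ passes to dual and tangent cones, and that $\nabla b$ is determined by the tail of $Z$. The classification is proved in Section 4. Section 5 shows that it fails for $C^\infty$ self-concordant barriers, and Section 6 contains final remarks.

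## 2. Preliminaries

### 2.1. Projections

Put $\Lambda_X(x):=\Pi_X(x)-x$. Both $\Pi_X$ and $\Lambda_X$ are nonexpansive. A closed convex cone $K$ is *proper* if it is pointed and has interior points. Its dual is $K^*$. By Moreau's theorem,
$$p=\Pi_K(x),\qquad s=\Lambda_K(x)=\Pi_{K^*}(-x)$$
is the only solution of $x=p-s$, $p\in K$, $s\in K^*$, $\langle p,s\rangle=0$. An *extreme vector* is a unit vector on an extreme ray. We write $P_A$ for the orthogonal projector onto $\operatorname{span}A$, and $t_\pm:=\max(\pm t,0)$.

### 2.2. Barriers

A *barrier* for $X$ is a differentiable convex function on $\operatorname{int}X$ that tends to $+\infty$ at the boundary. We say that $Z$ *represents* $b$ if $G(\varepsilon,x)=Y(\varepsilon,x)$ for all $\varepsilon>0$ and all $x$. Equivalently,
$$\mathbb E\,\Pi_X\big(y+\varepsilon^2\nabla b(y)+\varepsilon Z\big)=y\qquad\text{for all }y\in\operatorname{int}X,\ \varepsilon>0. \tag{2.1}$$
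In this case $X$ and $Z$ determine $\nabla b$, since $I+\nabla b$ is the inverse of $G(1,\cdot)$. We also use the potential
$$\psi(\varepsilon,x):=\max_y\{\langle x,y\rangle-\tfrac12\|y\|^2-\varepsilon^2b(y)\},\qquad \nabla_x\psi=Y. \tag{2.2}$$

**Definition 2.1.** A $C^\infty$ barrier $b$ is *uniformly analytic* if there is $M>0$ such that
$$|D^kb(y)[h,\dots,h]|\le k!\,M^{k-2}\|h\|_y^k \tag{2.3}$$
for all $y\in\operatorname{int}X$, $h\in\mathbb R^n$ and $k\ge3$, where $\|h\|_y^2:=D^2b(y)[h,h]$.

Such a barrier is real analytic. The class is closed under sums, positive multiples and affine substitutions.

It contains the hyperbolic barriers [9], whose $k$th derivatives are $(-1)^k(k-1)!\sum_i\lambda_i^k$ with real $\lambda_i$. Thus it contains the usual barriers of linear, second-order cone and semidefinite constraints. It also contains the universal barrier $\log\int_{K^*}e^{-\langle y,s\rangle}ds$ of every proper cone [8]. Indeed, the directional derivatives of this function are cumulants of log-concave random variables. After standardization these variables have uniformly exponential tails, so their cumulant generating functions are bounded on a fixed complex disc.

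**Assumption 2.2.** One of the following holds.

(a) The barrier $b$ is uniformly analytic.

(b) $X=\{y\mid g_i(y)\le 0,\ i=1,\dots,m\}$ with differentiable convex $g_i:\mathbb R^n\to\mathbb R$ having a Slater point, and $b$ is given by (1.3).

Under (2.3), $9M^2b$ is self-concordant. Hence, by [14, Section 4.1], with $r:=3M\|h\|_y$ we have
$$r<1\ \Longrightarrow\ y+h\in\operatorname{int}X, \tag{2.4}$$
$$r-\log(1+r)\le 9M^2\,[\,b(y+h)-b(y)-\langle\nabla b(y),h\rangle\,]. \tag{2.5}$$

A barrier for a cone is *logarithmically homogeneous with parameter $\nu$* if $b(ty)=b(y)-\nu\log t$. Then $\langle y,\nabla b(y)\rangle=-\nu$. If $K$ is proper and $b$ is also self-concordant, then
$$b_*(s):=\sup_y\{-\langle s,y\rangle-b(y)\}$$
is a barrier of the same kind for $K^*$, with the same parameter. Moreover, $-\nabla b$ and $-\nabla b_*$ are inverse bijections between $\operatorname{int}K$ and $\operatorname{int}K^*$ [15, Section 2.4].

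### 2.3. Symmetric cones

By a *Jordan structure* we mean a Euclidean Jordan product $\circ$ for which the given inner product is associative, that is, $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. Its cone of squares $K$ is called *symmetric*. These are the homogeneous cones that are self-dual for the given inner product. The following facts are in [6].

Every element has the form $\sum\lambda_if_i$ for a Jordan frame $(f_i)$, and it lies in $\operatorname{int}K$ exactly when all $\lambda_i>0$. The elements of a frame are orthogonal, and the extreme rays of $K$ are the rays through such elements.

The algebra is an orthogonal sum of simple ideals with units $e_1,\dots,e_l$. Their span, the *centre*, is contained in the span of every Jordan frame. On the $j$th ideal the inner product is $w_j\operatorname{tr}(x\circ y)$ for some $w_j>0$. The barrier
$$b(y)=-\sum_{j=1}^l w_j\log\det\nolimits_j(y_j)+\text{const} \tag{2.6}$$
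is characterized by $\nabla b(y)=-y^{-1}$.

**Proposition 2.3.** *The barrier (2.6) is represented by every random vector*
$$Z=\xi_1e_1+\dots+\xi_le_l,\qquad\text{each }\xi_j\text{ distributed as }\xi. \tag{2.7}$$
*The $\xi_j$ need not be independent.*

**Proof.** Let $x=\sum\lambda_if_i$, where $f_i$ lies in the ideal with index $j(i)$. Then $\Pi_K(x+\varepsilon Z)=\sum(\lambda_i+\varepsilon\xi_{j(i)})_+f_i$. By (1.4), its mean is $y=\sum a(\varepsilon,\lambda_i)f_i$, and $y-\varepsilon^2y^{-1}=x$. □

## 3. Properties of representable barriers

In this section we suppose that $Z$ represents $b$.

### 3.1. Basic properties and duality

**Proposition 3.1.**

(i) *$\mathbb EZ=0$, and $-\nabla b(y)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathbb E\Lambda_X(y+\varepsilon Z)$ for $y\in\operatorname{int}X$.*

(ii) *$\|\nabla b(y)\|\le\kappa^2/\operatorname{dist}(y,\operatorname{bd}X)$.*

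(iii) *The barrier is constant along the lineality space $L$ of $X$, and its restriction to $L^\perp$ is represented by $P_{L^\perp}Z$.*

(iv) *For $t>0$ and $p\in\mathbb R^n$, $Z$ represents the barrier $b(p+t\,\cdot)$ of $(X-p)/t$.*

(v) *If $X$ is a cone, then $b$ is logarithmically homogeneous with some parameter $\nu>0$. If $X=\mathbb R_+$, then $Z$ is distributed as $\sqrt\nu\,\xi$.*

**Proof.** (i) As $\varepsilon\downarrow0$, we have $Y(\varepsilon,y)=y-\varepsilon^2\nabla b(y)+o(\varepsilon^2)$, whereas $(G(\varepsilon,y)-y)/\varepsilon\to\mathbb EZ$. Hence $\mathbb EZ=0$ and $\mathbb E\Lambda_X(y+\varepsilon Z)=Y(\varepsilon,y)-y$.

(ii) By (2.1), $\Pi_X(y+\varepsilon^2\nabla b(y))$ is within $\varepsilon\kappa$ of $y$. If $\varepsilon\kappa<\operatorname{dist}(y,\operatorname{bd}X)$, this projection is an interior point and so equals its argument. Thus $\|\nabla b(y)\|\le\kappa/\varepsilon$ for all such $\varepsilon$.

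(iii) Apply $P_L$ and $P_{L^\perp}$ to (2.1).

(iv) Use (2.1) at $p+ty$ with parameter $t\varepsilon$.

(v) By (iv), $b(t\,\cdot)$ and $b$ have the same gradient. Their difference is continuous and additive in $\log t$, so it equals $-\nu\log t$. Since $b\to\infty$ at $0$, we have $\nu>0$. On $\mathbb R_+$ we get $\mathbb E(x+Z)_+=a(\sqrt\nu,x)$, and this function determines the distribution of $Z$. □

**Proposition 3.2.** *Suppose that $X=K$ is a proper cone and that a positive multiple of $b$ is self-concordant. Then $-Z$ represents $b_*$. If $b$ is uniformly analytic, so is $b_*$.*

**Proof.** For $s=-\nabla b(y)$ we have
$$\mathbb E\,\Pi_{K^*}(s-y-Z)=\mathbb E\Lambda_K(y-s+Z)=s.$$
This is (2.1) for $b_*$ with $\varepsilon=1$. Homogeneity gives all $\varepsilon$.

Now assume (2.3), fix $y$, and choose linear coordinates with $\nabla^2b(y)=I$. By polarization, the Taylor series of $\nabla b$ at $y$ converges on a complex ball whose radius $\rho$ depends only on $M$. We may choose $\rho$ so that the Jacobian is within $1/2$ of $I$ on this ball. The inverse map is then holomorphic on a ball of radius $\rho/2$, with values within $\rho$ of $y$. Cauchy's estimates give
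$$|D^kb_*(s)[h,\dots,h]|\le(k-1)!\,\rho\,(2/\rho)^{k-1}\|h\|^k.$$
Since $\nabla^2b_*(s)=I$, this proves (2.3) for $b_*$ with a constant independent of $s$. □

### 3.2. Tangent cones

**Proposition 3.3.** *Suppose that Assumption 2.2 holds. Let $T$ be the tangent cone of $X$ at a boundary point $p$. Then $Z$ represents a uniformly analytic barrier $b_p$ of $T$. If $\nu_p$ is its parameter, then*
$$b(p+ty)=(\nu_p+o(1))\log(1/t)\qquad(t\downarrow0,\ y\in\operatorname{int}T). \tag{3.1}$$

**Proof.** Put $X_t:=(X-p)/t$ and $b_t:=b(p+t\,\cdot)$. As $t\downarrow0$, the sets $\operatorname{int}X_t$ increase to $\operatorname{int}T$, and $\Pi_{X_t}\to\Pi_T$.

In case (b), $\nabla b_t$ converges to the gradient of
$$b_p(y):=-\sum_{i:\,g_i(p)=0}\log\big(-\langle\nabla g_i(p),y\rangle\big),$$
which is a uniformly analytic barrier of $T$.

In case (a), Proposition 3.1(ii) and (iv) bound $\nabla b_t$ on compact subsets of $\operatorname{int}T$. Then (2.5) bounds the Hessians, and (2.3) bounds all higher derivatives. After subtracting constants, a subsequence converges with all derivatives to a convex function $b_p$ that satisfies (2.3) and (2.4) on $\operatorname{int}T$. Consider a segment, parametrized by $\lambda\in[0,1]$, from an interior point to a boundary point. By (2.4), the second derivative of $b_p$ along it is at least $(3M(1-\lambda))^{-2}$. Hence $b_p$ is a barrier.

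In both cases (2.1) passes to the limit by dominated convergence. This determines $\nabla b_p$, so $\nabla b_t\to\nabla b_p$ without taking subsequences. Therefore $t\frac{d}{dt}b(p+ty)\to-\nu_p$, which gives (3.1). □

### 3.3. The tail of the kernel

**Proposition 3.4.** *Suppose that Assumption 2.2 holds and that $X$ contains no line. Then $\mathbb P(\|Z\|>t)=O(t^{-2})$. Moreover, there is a finite measure $\sigma$ on the unit sphere of $\operatorname{span}\operatorname{supp}Z$ with the following properties.*

(i) *If $f$ is continuous, vanishes near $0$ and has at most linear growth, then*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathbb Ef(\varepsilon Z)=\int\!\!\int_0^\infty f(rv)\,\frac{2\,dr}{r^3}\,d\sigma(v) \tag{3.2}$$
*whenever the limit exists.*

(ii) *Let $K$ be a proper cone in a subspace $L$, and let $S=P_L$ or $S=-P_L$. If $SZ$ represents a uniformly analytic barrier of $K$ with parameter $\nu$, then*
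$$\nu=\int\|\Lambda_K(Sv)\|^2d\sigma=\int\|\Pi_K(Sv)\|^2d\sigma=\omega(L), \tag{3.3}$$
*where $\omega(A):=\frac12\int\|P_Av\|^2d\sigma(v)$.*

**Proof.** The set $X$ is the intersection of its tangent half-spaces [18, Theorem 18.8]. Their normals $c$ span $\mathbb R^n$. By Propositions 3.3 and 3.1, each $\langle c,Z\rangle$ is distributed as a multiple of $\xi$. This proves the tail bound.

Define $\sigma_R$ by
$$\int g\,d\sigma_R:=\frac1{2\log R}\,\mathbb E\big[\|Z\|^2g(Z/\|Z\|);\ 0<\|Z\|\le R\big].$$
By the tail bound, these measures have bounded mass as $R\to\infty$. Let $\sigma$ be a weak limit along some sequence $R_k\to\infty$.

(i) The left side of (3.2) is also the limit of
$$\frac1{\log R}\int_{1/R}^\infty\mathbb Ef(\varepsilon Z)\frac{d\varepsilon}{\varepsilon^3}
=\frac1{\log R}\,\mathbb E\Big[\|Z\|^2\int_{\|Z\|/R}^\infty f\Big(\frac{rZ}{\|Z\|}\Big)\frac{dr}{r^3}\Big].$$
Let $f$ vanish on the ball of radius $\delta<1$. When $\|Z\|\le\delta R$, the inner integral may start at $0$. The other values of $Z$ contribute $O(1/\log R)$, since $R\,\mathbb E[\|Z\|;\|Z\|>\delta R]=O(1)$. Also $\mathbb E[\|Z\|^2;\delta R<\|Z\|\le R]=O(1)$. Taking $R=R_k$ gives (3.2).

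(ii) For $y\in\operatorname{ri}K$ and $z\in L$,
$$\frac{d}{dr}\|\Lambda_K(y/r+z)\|^2=2r^{-3}\langle y,\Lambda_K(y+rz)\rangle.$$
Apply (3.2) to $f(z)=\langle y,\Lambda_K(y+Sz)\rangle$ and use Proposition 3.1(i). This gives the first equality in (3.3). The same argument for the dual cone in $L$ gives the second. Adding the two gives the third. □

## 4. Classification

### 4.1. X is a cone

**Theorem 4.1.** *Suppose that $Z$ represents a uniformly analytic barrier $b$ of a proper cone $K\subset\mathbb R^n$. Then there is a Jordan structure with cone of squares $K$ for which (2.6) holds and (2.7) holds almost surely.*

**Proof.** We use induction on $n$. The case $n=1$ is Proposition 3.1(v). Let $n\ge2$, take $\sigma$ from Proposition 3.4, and put
$$V:=\operatorname{span}\operatorname{supp}\sigma.$$
By Proposition 3.2, every statement about $K$ has a counterpart for $K^*$.

For $A\subset K$ and $N\subset K^*$, write $A^\Delta:=K^*\cap A^\perp$ and $N^\Delta:=K\cap N^\perp$. A *conjugate pair* is a pair of nonzero faces $(A,N)$ with $N=A^\Delta$ and $A=N^\Delta$. Every nonzero proper exposed face belongs to such a pair.

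*Step 1. The faces in a conjugate pair are symmetric cones in their spans, and*
$$V\subset\operatorname{span}A\oplus\operatorname{span}N. \tag{4.1}$$

Take $p\in\operatorname{ri}A$ and $s\in\operatorname{ri}N$. The tangent cone of $K$ at $p$ is $N^*$, with lineality space $N^\perp$. By Propositions 3.3 and 3.1(iii), the induction hypothesis applies to $N^*\cap\operatorname{span}N$. This cone is therefore symmetric, and so it equals $N$. Moreover, $P_NZ$ lies in its centre, and hence so does $P_NV$. The same holds for $A$.

In particular, for each extreme vector $c$ of $K$ or $K^*$, the variable $\langle c,Z\rangle$ is distributed as a positive multiple of $\xi$. Applying (3.3) to the ray through $c$ gives
$$\int\langle c,v\rangle_+^2\,d\sigma=\int\langle c,v\rangle_-^2\,d\sigma=\omega(c)>0. \tag{4.2}$$

Let $y\in\operatorname{int}K$ and $z\in\operatorname{int}K^*$. The definition and homogeneity of $b_*$ give
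$$b(p+ty)+b_*(s+tz)+\nu\log t\ \ge\ -t^{-1}\langle p+ty,s+tz\rangle.$$
The right side is bounded as $t\downarrow0$. By (3.1) and (3.3), it follows that
$$\omega(N)+\omega(A)\ge\nu=\omega(\mathbb R^n).$$
Since $A\perp N$, this proves (4.1).

We record a consequence of (4.2). Let $c_1,\dots,c_k$ be orthonormal extreme vectors of $K$ or $K^*$ whose span contains $V$, and let $O$ be the cone that they generate. Suppose that $y\in\operatorname{ri}O\cap\operatorname{int}K$ and that $\Pi_K=\Pi_O$ on all rays $y+\mathbb R_+v$ with $v\in\operatorname{supp}\sigma$. For $\lambda>0$ we have $\int_0^\infty(\lambda+rt)_-\,2r^{-3}dr=t_-^2/\lambda$. Hence Proposition 3.1(i) and (3.2) give
$$-\nabla b(y)=\sum_{i=1}^k\frac{\omega(c_i)}{\langle c_i,y\rangle}\,c_i. \tag{4.3}$$

*Step 2. All faces of $K$ and $K^*$ are exposed.*

Suppose that a face $A_0$ of $K$ is not exposed. Put $N:=A_0^\Delta$ and $A:=N^\Delta\supsetneq A_0$. A relative interior point of $A_0$ has a zero eigenvalue in $A$. By adding elements of its frame, we obtain a nonzero $p\in A$ with exactly one zero eigenvalue. Then $p^\Delta=N$, and $A\cap p^\perp=\mathbb R_+c$ for an extreme vector $c$. Choose $s\in\operatorname{ri}N$ and, by (4.2), $v\in V$ with $\langle c,v\rangle>0$.

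For small $t>0$, let $p-s-tv=p_t-s_t$ be the Moreau decomposition. Then $p_t\to p$ and $s_t\to s$. Put $N_t:=p_t^\Delta$ and $A_t:=N_t^\Delta$. Choose frames of these two faces that diagonalize $s_t$ and $p_t$, and normalize their elements to unit length. We claim that, for small $t$, all frame elements $c'$ of $A_t$ and $d'$ of $N_t$ satisfy
$$\langle c',p_t+tv\rangle>0,\qquad\langle d',s_t-tv\rangle>0. \tag{4.4}$$

Any limit of the vectors $d'$ lies in $p^\Delta=N$, so it has positive inner product with $s$. Any limit of the vectors $c'$ lies in $s^\Delta=A$, so it either has positive inner product with $p$ or equals $c$. In the last case $\langle c',p_t\rangle\ge0$ and eventually $\langle c',v\rangle>0$. Thus (4.4) cannot fail along a sequence $t\downarrow0$.

By (4.1),
$$p-s=(p_t+tP_{A_t}v)-(s_t-tP_{N_t}v).$$
The two projections of $v$ are central, so they are diagonal in the chosen frames. By (4.4), the brackets lie in $\operatorname{ri}A_t$ and $\operatorname{ri}N_t$. Uniqueness of the Moreau decomposition gives $p\in\operatorname{ri}A_t$. Hence $N_t=N$ and $A_t=A$, which contradicts $p\notin\operatorname{ri}A$.

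*Step 3. An extreme vector $c$ of $K$ that lies in a proper face of dimension at least two belongs to $K^*$.*

Extend $c$ to a normalized frame $c,c',\dots$ of that face. Let $A$ be the subface orthogonal to the frame elements other than $c$ and $c'$. Then $P_AV\subset\operatorname{span}\{c,c'\}$. Choose $v\in V$ with $\langle c,v\rangle\ne0$. By Step 2, we may apply (4.1) to $A$ and to $\mathbb R_+c'$. This gives
$$v-\langle c',v\rangle c'-\langle c,v\rangle c\in\operatorname{span}A^\Delta,\qquad v-\langle c',v\rangle c'\in\operatorname{span}(c')^\Delta.$$
Since $A^\Delta\subset(c')^\Delta$, we get $c\in\operatorname{span}(c')^\Delta$. The cone $(c')^\Delta\subset K^*$ is self-dual in its span, and $\langle c,\cdot\rangle$ is nonnegative on it. Hence it contains $c$.

Call the remaining extreme vectors *isolated*. Their rays are maximal proper faces. By Step 2, they occur in pairs $(c,d)$ such that $(\mathbb R_+c,\mathbb R_+d)$ is a conjugate pair.

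*Step 4. If $n=2$, then $K=K^*$.*

Suppose not. By duality, we may assume that $K$ is the sector of polar angles $[0,\theta]$ with $\pi/2<\theta<\pi$. Let $O$ be the first quadrant. Since $O\subset K$, we have $\|\Pi_Ov\|\le\|\Pi_Kv\|$, with equality only if the projections coincide. By (4.2) and (3.3), both squared norms have integral $\nu$. Hence $\operatorname{supp}\sigma$ avoids the open sector $(\pi/2,\theta+\pi/2)$, which is the set where the projections differ.

The quadrant $[\theta-\pi/2,\theta]$ similarly excludes the sector $(-\pi/2,\theta-\pi/2)$. Thus $\operatorname{supp}\sigma\subset K^*\cup(-K^*)$.

If $y$ has polar angle in $(0,\theta-\pi/2)$, then the sets $y\pm K^*$ avoid the first excluded sector. So (4.3) holds at $y$ for the quadrant $O$. By analyticity it holds throughout $\operatorname{int}O$. Its right side is unbounded near $(0,1)\in\operatorname{int}K$, a contradiction.

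*Step 5. If $n\ge3$, then $K=K^*$.*

By Step 3, it suffices to show that each isolated pair lies in $K\cap K^*$. Suppose that such a pair exists.

Let $\Omega:=\mathbb R^n\setminus(K\cup-K^*)$, and write $x=p-s$ for the Moreau decomposition of $x\in\Omega$. The vector $u:=Y(1,0)$ satisfies $u=-\nabla b(u)$, so it is interior to both cones. Every line parallel to $u$, other than $\mathbb Ru$, meets $\Omega$ in a nonempty open interval with continuously varying endpoints. Since $n\ge3$, the set $\Omega$ is connected.

Let $\Omega_0\subset\Omega$ be the nonempty set on which $p^\Delta$ and $s^\Delta$ are both rays. It is open, because a proper face that is not a ray contains two orthonormal vectors, and these persist in the limit. On $\Omega\setminus\Omega_0$, both $p$ and $s$ lie in $K\cap K^*$ by Step 3.

On $\Omega_0$ we have $V\subset\operatorname{span}\{p,s\}$. If $\dim V=2$, the open set $\Omega_0$ would lie in $V$. Hence $V=\mathbb Rv$ for some $v\ne0$, and
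$$v=\alpha p+\beta s\quad\text{on }\Omega_0.$$
The coefficients are continuous, and they are nonzero by (4.2). If $\alpha\beta<0$, this is the Moreau decomposition of $v$ or of $-v$, so $x$ lies in one of two fixed planes. As the condition $\alpha\beta<0$ is open, it never holds. After changing the sign of $v$, we thus have $\alpha,\beta>0$ on some component $U$ of $\Omega_0$.

If $U=\Omega$, then $v$ has positive inner product with every extreme vector of both cones. Otherwise $U$ has a boundary point in $\Omega\setminus\Omega_0$, and there $v=\alpha p+\beta s$ with $\alpha,\beta\ge0$. In both cases $v\in K\cap K^*$. By (4.2), $v$ is interior to both cones.

Now let $(c,d)$ be any isolated pair, and let $O:=\operatorname{cone}\{c,d\}$. Then $v\in\operatorname{ri}O$. The half-plane $\mathbb Rv+\mathbb R_+c$ is the union of the cones generated by $\{v,c\}$, $\{c,-d\}$ and $\{-d,-v\}$. On each of them $\Pi_K=\Pi_O$. Therefore (4.3) holds on $\operatorname{ri}\operatorname{cone}\{v,c\}$, and by analyticity on $\operatorname{ri}O\cap\operatorname{int}K$.

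The right side of (4.3) is locally bounded on $\operatorname{ri}O$, while $\|\nabla b\|\to\infty$ at $\operatorname{bd}K$. Hence $\operatorname{ri}O\subset\operatorname{int}K$. Finally, $-\nabla b$ maps $\operatorname{ri}O$ onto itself, so $O\subset K^*$ as well.

*Step 6. Construction of the Jordan structure.*

Call an orthonormal family of extreme vectors *complete* if its span contains $V$. By Step 1, normalized frames of the two faces of a conjugate pair together form a complete family.

Every $x$ lies in the span of a complete family. Indeed, for $0\ne v\in V$, the line $x+\mathbb Rv$ contains a point outside $\pm\operatorname{int}K$. That point belongs to $A-N$ for some conjugate pair.

Since $K=K^*$, on the span of a complete family $(c_i)$ we have $\Pi_K(\sum\lambda_ic_i)=\sum(\lambda_i)_+c_i$. Combinations with positive coefficients are interior to $K$, since no extreme vector is orthogonal to $V$. With $f_i:=\sqrt{\omega(c_i)}\,c_i$, formula (4.3) becomes
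$$-\nabla b\Big(\sum\lambda_if_i\Big)=\sum\lambda_i^{-1}f_i\qquad(\lambda_i>0). \tag{4.5}$$
In particular, $\sum f_i=Y(1,0)=:e$ for every complete family. Define a commutative product by
$$\langle x\circ y,z\rangle:=-\tfrac12D^3b(e)[x,y,z].$$
The operators $L_x:y\mapsto x\circ y$ are self-adjoint. Differentiating (4.5) twice gives $f_i\circ f_j=\delta_{ij}f_i$. Thus $e$ is a unit, $K$ is the set of squares, and $x^2\circ x^2=x\circ x^3$ for all $x$. Differentiating the last identity gives
$$4L_{x^2}L_x=L_{x^3}+L_xL_{x^2}+2L_x^3.$$
Subtracting its adjoint yields $L_xL_{x^2}=L_{x^2}L_x$, which is the Jordan identity. Now (4.5) says that $\nabla b(y)=-y^{-1}$, so (2.6) holds.

*Step 7. Determination of $Z$.*

Let $c$ be an extreme vector. Self-duality gives $\langle c,\Pi_K(x)\rangle\ge\langle c,x\rangle_+$ for all $x$. By Step 1, $\langle c,Z\rangle$ is distributed as $\sqrt{\omega(c)}\,\xi=\langle c,e\rangle\xi$. Hence
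$$\mathbb E\langle c,\Pi_K(te+Z)\rangle=a(1,t)\langle c,e\rangle=\mathbb E\langle c,te+Z\rangle_+.$$
By continuity, $\langle c,\Pi_K(te+z)\rangle=\langle c,te+z\rangle_+$ for all $t\in\mathbb R$ and $z\in\operatorname{supp}Z$.

Write $z=\sum\zeta_kq_k$, with distinct eigenvalues $\zeta_k$ and spectral idempotents $q_k$. Then
$$\sum_k(t+\zeta_k)_+\langle c,q_k\rangle=\langle c,te+z\rangle_+.$$
The right side has a single kink as a function of $t$. So exactly one $\langle c,q_k\rangle$ is nonzero, and $q_k\circ c=c$ for that $k$. The extreme vectors span $\mathbb R^n$, which is therefore the sum of the mutually annihilating subalgebras $\{x\mid q_k\circ x=x\}$. These are ideals, so $z$ is central. Thus $Z=\sum\xi_je_j$ almost surely. Taking $c$ in the $j$th ideal shows that $\xi_j$ is distributed as $\xi$. □

Two ideas in Step 6 are classical. Defining a product by the third derivative of a barrier belongs to the Koecher–Vinberg theory [6]. The passage from power associativity to the Jordan identity goes back to Jordan, von Neumann and Wigner [12].

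### 4.2. X is a general convex set

**Theorem 4.2.** *Suppose that $X$ contains no line and that Assumption 2.2 holds. An integrable random vector $Z$ represents $b$ if and only if there are a point $p$ and a Jordan structure with cone of squares $K$ such that*

(i) *$X=p+K$;*

(ii) *$b(p+\cdot)$ is given by (2.6);*

(iii) *$Z$ is given by (2.7) almost surely.*

**Proof.** Sufficiency is Proposition 2.3. For necessity, we show that $X$ has only one exposed point.

Translate an exposed point $p$ to the origin, so that $0$ is the only minimizer of some $\langle s,\cdot\rangle$ on $X$. Let $T$ be the tangent cone there, and define
$$\gamma(x):=\langle\Pi_X(x),\Lambda_X(x)\rangle\le0.$$
We have
$$|\gamma(x)-\gamma(x')|\le(\|x\|+\|x'\|)\|x-x'\|,\qquad \gamma(x)=o(\|x\|^2)\quad(\|x\|\to\infty). \tag{4.6}$$
The second estimate holds because $\Pi_X(rv)/r$ converges, uniformly on the unit sphere, to the projection of $v$ onto the recession cone. Our aim is to prove
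$$\mathbb E\gamma(\varepsilon Z)\ge\|Y(\varepsilon,0)\|^2-\varepsilon^2\nu_p. \tag{4.7}$$

Let $\phi(x):=\max_{y\in X}\{\langle x,y\rangle-\frac12\|y\|^2\}$, so that $\nabla\phi=\Pi_X$. Integrating $G=Y$ gives
$$\psi(\varepsilon,0)-\psi(\varepsilon,x)=\mathbb E[\phi(\varepsilon Z)-\phi(x+\varepsilon Z)].$$
Replace $(\varepsilon,x)$ by $(\lambda\varepsilon,\lambda x)$, divide by $\lambda^2$, and differentiate at $\lambda=1$. By (4.6), we may differentiate under the expectation. Taking $x=-ts$, and writing $W:=\varepsilon Z$ and $y_t:=Y(\varepsilon,-ts)$, we obtain
$$\mathbb E[\gamma(W)-\gamma(W-ts)]=\|Y(\varepsilon,0)\|^2-\|y_t\|^2-t\langle s,y_t\rangle. \tag{4.8}$$

Fix $\varepsilon$ and let $t\to\infty$. For $\pi:=\Pi_X(w-ts)$ we have
$$0\le-\gamma(w-ts)=\langle w,\pi\rangle-t\langle s,\pi\rangle-\|\pi\|^2\le\|w\|\,\|\pi\|. \tag{4.9}$$
Hence $\|\pi\|\le\|w\|$, and $\pi\to0$ for fixed $w$. By dominated convergence, $y_t\to0$.

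Next, $\langle s,y_t\rangle$ is the derivative of $-\psi(\varepsilon,-ts)$ with respect to $t$. Test (2.2) at $\bar y/t$, where $\bar y\in\operatorname{int}X$. By (3.1), this gives $-\psi(\varepsilon,-ts)\le(\varepsilon^2\nu_p+o(1))\log t$. Therefore
$$\liminf_{t\to\infty}t\langle s,y_t\rangle\le\varepsilon^2\nu_p. \tag{4.10}$$

It remains to estimate the left side of (4.8). The functional $\langle s,\cdot\rangle$ is positive on nonzero recession directions. So $B:=\{y\in X\mid\langle s,y\rangle\le\delta\|y\|\}$ is bounded for some $\delta\in(0,1)$. Fix $R>1$ and consider three ranges.

- On $\|W\|\le\delta t$, (4.9) gives $\Pi_X(W-ts)\in B$. The expectation of $\gamma(W-ts)$ over this range tends to zero by (4.9) and dominated convergence.
- On $\delta t<\|W\|\le Rt$, that expectation is $o(t^2)\,O(t^{-2})$, by (4.6) and the tail bound.
- On $\|W\|>Rt$, the expectation of $|\gamma(W)-\gamma(W-ts)|$ is $O(1/R)$ uniformly in $t$, by the same two estimates.

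Also, $\mathbb E[\gamma(W);\|W\|\le Rt]$ decreases to $\mathbb E\gamma(W)$. Letting $t\to\infty$ and then $R\to\infty$, we see that the upper limit of the left side of (4.8) is at most $\mathbb E\gamma(W)$. With (4.10), this proves (4.7).

As $\varepsilon\downarrow0$, $Y(\varepsilon,0)/\varepsilon$ tends to $u:=\mathbb E\,\Pi_T(Z)$. Since $u=-\nabla b_p(u)$, we have $\|u\|^2=\nu_p$. Thus (4.7) gives
$$\varepsilon^{-2}\,\mathbb E|\gamma(\varepsilon Z)|\to0.$$
Apply (3.2) to $\gamma$ multiplied by cutoff functions with compact support in $\mathbb R^n\setminus\{0\}$. We find that $\gamma(v)=0$ for all $v\in\operatorname{supp}\sigma$. Now $\gamma(v)$ is the minimum of $\langle\Lambda_X(v),\cdot\rangle$ on $X$. Hence $\Lambda_X(v)\in T^*$, and Moreau's theorem gives $\Lambda_X(v)=\Lambda_T(v)$. Consequently,
$$\bar s:=\int\Lambda_T(v)\,d\sigma(v)\in T^*.$$

This vector does not depend on the exposed point. Indeed, the same argument gives $\Lambda_X(rv)=r\Lambda_T(v)$ for all $r>0$. Letting $r\to\infty$ shows that $\Lambda_T(v)=\Lambda_C(v)$, where $C$ is the recession cone of $X$.

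By Proposition 3.3 and Theorem 4.1, $T^*$ is a symmetric cone in its span, and (4.2) holds for its extreme vectors $c$. Since $\langle c,\Lambda_T(v)\rangle\ge\langle c,v\rangle_-$, we get $\langle c,\bar s\rangle>0$. Thus $\bar s\in\operatorname{ri}T^*$.

Let $p'$ be any exposed point. Both $p$ and $p'$ minimize $\langle\bar s,\cdot\rangle$ on $X$. The functional $\langle\cdot,p'-p\rangle$ is nonnegative on $T^*$ and vanishes at $\bar s$, so it vanishes on all of $T^*$. In particular it vanishes at $s$, and hence $p'=p$.

By Straszewicz's theorem, $p$ is the only extreme point, and $X=p+C$ [18, Theorems 18.5 and 18.6]. The barriers $b(p+\cdot)$ and $b_p$ of $C=T$ are both represented by $Z$, so they differ by a constant. Theorem 4.1 completes the proof. □

Sets that contain lines reduce to this theorem by Proposition 3.1(iii).

### 4.3. Consequences

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, suppose that $Z$ represents $b$. If $Z$ has a density, or if Assumption 2.2(b) holds, then $X$ is the image of $\mathbb R^n_+$ under a rigid motion.*

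**Proof.** In the first case the centre is the whole algebra. In the second case the tangent cone $K$ is polyhedral. In both cases all simple ideals are one-dimensional. □

For example, on the positive semidefinite cone the smoothing function $\frac12\big(x+(x^2+4\varepsilon^2I)^{1/2}\big)$ has exactly one kernel with a finite first moment, namely the distribution of $\xi I$.

For cones with other uniformly analytic, logarithmically homogeneous barriers, even approximate agreement is impossible.

**Corollary 4.4.** *Let $b$ be a uniformly analytic, logarithmically homogeneous barrier of a proper cone $K$. Suppose that $b$ is not of the form (2.6) for a Jordan structure with cone of squares $K$. Then there is $c>0$ such that, for every $\varepsilon>0$ and every integrable $Z$,*
$$\sup_x\|G(\varepsilon,x)-Y(\varepsilon,x)\|\ge c\,\varepsilon.$$

**Proof.** By homogeneity we may take $\varepsilon=1$. Suppose that the errors $\eta_k$ of a sequence $Z_k$ tend to zero. Choose $u\in\operatorname{int}K\cap\operatorname{int}K^*$ with $\langle u,\cdot\rangle\ge\|\cdot\|$ on $K\cup K^*$.

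We have $Y\in K$, $Y-x\in K^*$ and $\langle Y,Y-x\rangle=\nu$. Hence both $\langle u,Y(1,-tu)\rangle$ and $\langle u,Y(1,tu)-tu\rangle$ are at most $\nu/t$. Comparing the two smoothings at $tu$ as $t\to\infty$ gives $\|\mathbb EZ_k\|\le\eta_k$. Therefore
$$\mathbb E(\|Z_k\|-2t\|u\|)_+\le\mathbb E\|\Pi_K(Z_k-tu)\|+\mathbb E\|\Lambda_K(Z_k+tu)\|\le\frac{2\nu}t+3\|u\|\eta_k.$$
So the $Z_k$ are uniformly integrable. A subsequential limit in distribution represents $b$, contrary to Theorem 4.1. □

The order $\varepsilon$ is already attained by $Z=0$, since $\|Y-\Pi_K(x)\|^2\le\langle Y,Y-x\rangle=\nu\varepsilon^2$.

## 5. Smooth barriers that are not analytic

**Theorem 5.1.** *Every proper cone $K\subset\mathbb R^2$ has a $C^\infty$, logarithmically homogeneous, self-concordant barrier that is represented by an integrable random vector with a $C^\infty$ density.*

**Proof.** By Propositions 2.3 and 3.2, it suffices to treat
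$$K=\{re^{i\alpha}\mid r\ge0,\ |\alpha|\le\theta\},\qquad 0<\theta<\pi/4.$$
Put $c_\pm:=(\cos\theta,\pm\sin\theta)$ and $d_\pm:=(\sin\theta,\mp\cos\theta)$.

*Step 1. The barrier.* Let $b(re^{i\alpha}):=-\log r+\int_0^\alpha q$, with $q$ to be chosen. Its Hessian is $r^{-2}B$, where in the polar frame
$$B=\begin{pmatrix}1&-q\\-q&q'-1\end{pmatrix}.$$
For small $\delta>0$, put $k:=\cos2\theta/(1+2\delta^2)$ and
$$q_+(\alpha):=\frac{\cos(2\theta-2\alpha)-k}{\sin(2\theta-2\alpha)},\qquad q_-(\alpha):=-q_+(-\alpha).$$
Up to constants, the choices $q=q_\pm$ give the functions
$$-\tfrac{1+k}2\log\langle c_\pm,y\rangle-\tfrac{1-k}2\log\langle d_\pm,y\rangle. \tag{5.1}$$
A direct calculation shows that
$$q_+-q_-=(\sin^2\alpha+\delta^2)H,\qquad H:=\frac{4k\sin2\theta}{\sin(2\theta-2\alpha)\sin(2\theta+2\alpha)}>0.$$

Let $\eta$ have variance one and a smooth, even, compactly supported density that is nonincreasing on $\mathbb R_+$. We take
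$$q:=q_-+H\,\mathbb E(\sin\alpha-\delta\eta)_+^2.$$
This function is smooth and odd. It equals $q_\pm$ for $\pm\alpha\ge\alpha_\delta$, where $\alpha_\delta=O(\delta)$. For $|\alpha|\le\alpha_\delta$ we have $q=O(\delta)$, $q'=2+O(\delta)$ and $q''=O(1)$, so $B=I+O(\delta)$. Thus $b$ is a barrier with positive definite Hessian. By (5.1), homogeneity and compactness of $[-\alpha_\delta,\alpha_\delta]$, some multiple of $b$ is self-concordant.

*Step 2. The density.* Write $\psi:=\psi(1,\cdot)$ and $\tau:=\sin2\theta\cos2\theta$. Let $D_v$ denote differentiation in $x$ along $v$, and define
$$U:=D_{c_-}D_{d_-}\psi,\qquad\Phi:=-\tau^{-1}D_{c_+}D_{d_+}U.$$
We use $(r,\alpha)$ as coordinates for $x=y+\nabla b(y)$, where $y=re^{i\alpha}$. Put
$$\rho:=r+r^{-1},\qquad\lambda:=r/\rho,\qquad R:=(\lambda I+(1-\lambda)B)^{-1}.$$
Then $\nabla^2\psi=\lambda R=\lambda I+\rho^{-2}(I-B)R$, and
$$D_v=\rho^{-1}\big(\langle e^{i\alpha},Rv\rangle\,r\partial_r+\langle ie^{i\alpha},Rv\rangle\,\partial_\alpha\big).$$
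We have $c_-\perp d_-$, $r\partial_r\lambda=2\lambda(1-\lambda)$ and $r\partial_r\rho=(2\lambda-1)\rho$. It follows that
$$\tau\Phi=\rho^{-4}(A_1q'''+A_0),\qquad A_1=\prod_{v\in\{c_\pm,d_\pm\}}\langle ie^{i\alpha},Rv\rangle. \tag{5.2}$$
Here $A_0$ and $A_1$ are smooth functions of $(\lambda,\alpha,q,q',q'')$ wherever $B$ is positive definite, including at $\lambda=0$ and $\lambda=1$.

Expression (5.2) vanishes for $q=q_\pm$, because (5.1) is separable in the basis $c_\pm,d_\pm$. Hence $\Phi=0$ for $|\alpha|\ge\alpha_\delta$. In the remaining range $\|x\|=O(\rho)$, so $\Phi(x)=O((1+\|x\|)^{-4})$ for fixed $\delta$.

Let $-\alpha_\delta\le\alpha\le0$, and let $g$ be the density of $\delta\eta$ at $\sin\alpha$. By monotonicity of this density, $\mathbb P(\delta\eta\le\sin\alpha)=O(\delta g)$. Hence $q-q_-$ and its first two derivatives are $O(\delta g)$, and
$$(q-q_-)'''=(2H+O(\delta))\,g.$$
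Subtract from (5.2) the vanishing expression for $q_-$. Uniformly in $\lambda$, we get
$$\tau\rho^4\Phi=\big(2H\sin^2\theta\cos^2\theta+O(\delta)\big)g.$$
This is nonnegative for small $\delta$. By reflection, $\Phi\ge0$ everywhere.

*Step 3. The convolution identity.* The function $U$ vanishes for $\alpha\le-\alpha_\delta$. For the other values of $\alpha$, write $x=y-s$ with $s=-\nabla b(y)$. The polar angle $\alpha-\arctan q$ of $s$ decreases with $\alpha$, and $\|y\|^2+\|s\|^2=\|x\|^2+2$. Hence
$$x_2\ge-O(\delta)(1+\|x\|)\quad\text{on }\operatorname{supp}U.$$

Let $Q:=\operatorname{cone}\{c_+,-d_+\}$. Since $z_2\ge\|z\|\sin\theta$ on $Q$, each set $x-Q$ meets $\operatorname{supp}U$ in a bounded set when $\delta$ is small. Integrating along the two edges of $Q$ gives $U=\tau\mathbf 1_Q*\Phi$. On the other hand, $\langle c_-,\Pi_K'd_-\rangle=\tau\mathbf 1_Q$ almost everywhere.

The $C^1$ map $\Gamma:=\nabla\psi-\Pi_K*\Phi$ therefore satisfies $\langle c_-,\Gamma'd_-\rangle=0$. By reflection it also satisfies $\langle c_+,\Gamma'd_+\rangle=0$. So the symmetric matrix $\Gamma'$ has the nonorthogonal eigenvectors $c_+$ and $c_-$, and it is a multiple of $I$ at every point. Thus $\Gamma$ is holomorphic with real derivative, and $\Gamma(x)=\mu x+x_0$.

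Both terms in $\Gamma(-t,0)$ tend to zero as $t\to\infty$, so $\Gamma=0$. Dividing $\Gamma(t,0)=0$ by $t$ and letting $t\to\infty$ gives $\int\Phi=1$. By homogeneity, $Z$ represents $b$ when $-Z$ has density $\Phi$. Finally, $\sqrt C\,Z$ represents $Cb$, which is self-concordant for large $C$. □

## 6. Concluding remarks

We have determined when the convolution and barrier smoothings of $\Pi_X$ coincide, for kernels with a finite first moment and barriers that satisfy Assumption 2.2. Apart from translations and lines, this happens only on symmetric cones. In particular, the computable smoothing function of [19] is such a convolution only for an orthogonal product of an orthant and a subspace.

Theorem 5.1 shows that uniform analyticity cannot be replaced by $C^\infty$ smoothness and self-concordance. We do not know whether it can be replaced by real analyticity and self-concordance, since our proof needs (2.3) to carry analyticity over to tangent cones. We also do not know which cones of dimension at least three admit a representable $C^\infty$ self-concordant barrier.
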